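# The Latency of Multipath Private Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and Safavi-Naini showed that two parties with no shared key can communicate privately over $n$ paths, even if each uses one path at a time and an unbounded eavesdropper monitors all paths but one. We ask how long this must take. Suppose the parties access a constant number of paths, no more than the eavesdropper does. Suppose also that she misses a fraction $0<\gamma\le 1/2$ of the paths, and that a time interval carries $\lambda\ge\mathrm{poly}(n)$ bits per path. We prove that sending $k\ge\log L$ bits with error and leakage $2^{-L}$ takes
$$\Theta\big(\gamma^{-1}(n\min\{k,L\}+L+k/\lambda)\big)$$
intervals. For $k<\log L$ our bounds differ by a factor of $O(\log L)$. The lower bounds allow arbitrary interaction under a fixed schedule of senders. For one path against $n-1$, we determine the optimal leakage for long messages and large $\lambda$ up to two intervals.

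Short messages behave unexpectedly. For $L\le n$, we construct a protocol with leakage $2^{-L}$ in which the eavesdropper intercepts every packet that either party receives with probability $1/\mathrm{poly}(L)$.

**Keywords:** Private message transmission, information-theoretic security, frequency hopping, lower bounds

## 1 Introduction

Parallel communication paths can replace a secret key, provided the eavesdropper cannot listen to all of them at once. Ahmadi and Safavi-Naini [1] formalized this as private message transmission (PMT) in the $(n,t_a,t_b,t_e,\lambda)$-multipath setting. Alice, Bob and Eve access at most $t_a$, $t_b$ and $t_e$ of the $n$ paths, and may change paths after each interval of $\lambda$ bits. With interaction, privacy is possible whenever $t_e<n$, even for $t_a=t_b=1$.

That guarantee is asymptotic: error and leakage vanish as the message grows. It does not determine how long the parties must communicate to send a given message, such as a session key or a one-bit command, at a given security level. We study this question in the low connectivity regime $t_a,t_b\le t_e$.

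### 1.1 Our work: the latency of PMT

Let $N^*(k,L)$ be the least number of intervals needed to send $k$ bits with error and leakage $2^{-L}$. Put $\gamma=1-t_e/n$. For fixed $t_a,t_b\le t_e<n$, for $L\ge6$, and for $\lambda$ at least a fixed polynomial in $n$, Theorem 5 gives
$$N^*(k,L)=\Theta\left(\frac{t_e\min\{k,L\}+L+k/\lambda}{\gamma}\right),$$
provided that $k\ge\log L$ and that either $t_e\ge n/2$ or $t_ek\ge L$. The last term reflects the rate $1-t_e/n$ studied in [1]. The other two are a start-up cost that longer intervals cannot reduce.

**Lower bounds.** A *hidden delivery* is a packet that reaches its receiver and escapes Eve. Independent random hopping produces one about every $t_e/\gamma$ intervals. We show that, for fixed $t_a$ and $t_b$, no protocol makes the probability of having no hidden delivery decay faster, up to a constant factor in the exponent. The difficulty is that failing to meet also correlates the parties, who may use this correlation to meet sooner. We control it with a spectral potential.

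**Short messages.** One might expect the leakage to be at least the probability of having no hidden delivery. This is false for short messages. In our *chorus protocol*, Eve may see everything Bob sees, but she cannot tell when this has happened. For $t_a=t_b=1$, a fixed message length and $\lambda\ge\mathrm{poly}(L)$, the optimal leakage exponent is that of a much rarer event: Eve intercepting every packet *sent* (Corollary 1).

Table 1 shows the results for the extreme case in [1]. There, the analysis of the interactive scheme $\mathcal F_3$ of [1] asks for $\Omega(n^3L+2^{\lambda/2})$ intervals, because its slack parameter $\psi$ must be below $1/(n-1)$.

**Table 1.** Latency for $t_a=t_b=1$, $t_e=n-1$ and $\lambda\ge\mathrm{poly}(n)$.

| Message length | Lower bound | Upper bound |
|---|---|---|
| $k=1$ | $\Omega(n^2+nL)$ | $O(n^2\log L+nL)$ |
| $\log L\le k\le L$ | $\Omega(n^2k+nL)$ | $O(n^2k+nL)$ |
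| $k\ge L$ | $\Omega(n^2L+nk/\lambda)$ | $O(n^2L+nk/\lambda)$ |

### 1.2 Related work

**Multipath transmission and hopping.** In secure message transmission [6], the parties use all paths and need not find each other. Uncoordinated frequency hopping [14] and multichannel radio protocols [7] address jamming and spoofing. The term "hidden delivery" comes from Lin et al. [11], who assume that one occurs and obtain computational security. The closest work is [1], whose converse bounds in this regime concern the rate. We know of no earlier lower bound on the start-up cost in its model.

**Attacks on key agreement.** Monitoring likely meeting points is the idea behind the attacks of Impagliazzo and Rudich [10] and of Barak and Mahmoody [2] in the random oracle model. Simulating copies of the receiver appears in [12]. Those attacks give Eve enough queries to succeed with constant probability. Our Eve has a fixed budget per interval, and we must bound an exponentially small success probability. Our potential is a classical use of the largest Schmidt coefficient, whose monotonicity under local operations is known from entanglement theory [16]. Proposition 1 inverts an erasure channel, as in population recovery [8].

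**Bounded indistinguishability.** Bogdanov et al. [4] turn dual polynomials into secret sharing schemes. We use a dual polynomial for OR on quadratically spaced nodes, following Špalek [13]. We chain it across levels, as in the lower bounds of Beigel [3] and Thaler [15] for ODD-MAX-BIT. Our contribution is to generate such distributions interactively, with short packets, when the dealer does not know which share the receiver holds.

### Notation

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $SD$ denotes statistical distance. Throughout, $1\le t_a,t_b\le t_e<n$, and
$$t=\max(t_a,t_b),\qquad \gamma=1-t_e/n,\qquad \kappa=\gamma/t_e .$$
Constants in $\Omega_t$ and $\Theta_t$ depend only on $t$.

## 2 Preliminaries

We use the Chernoff bound $\Pr(\mathrm{Bin}(N,p)<pN/2)\le e^{-pN/8}$. We also use the leftover hash lemma [9]: a universal hash of a source with min-entropy $a$ to $k$ bits is $2^{(k-a)/2}$-close to uniform, jointly with the hash function. Random binary Toeplitz matrices form a universal family.

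**Lemma 1.** *Let $\theta\ge16$ and $d\ge1$ be integers, and let $y_i=1+\theta i^2$ for $0\le i\le d$. There are reals $\Lambda_0,\dots,\Lambda_d$ such that $f(0)=\sum_i\Lambda_if(y_i)$ for every polynomial $f$ of degree at most $d$, and*
$$0<\Lambda_0\le e^{2/\theta},\qquad \sum_{i\ge1}|\Lambda_i|\le4/\theta .$$

*Proof.* See Appendix A.

## 3 Problem Description

### 3.1 The multipath setting

We use the model of [1]. A protocol runs for $N$ intervals, and a public schedule fixed in advance names the sender of each. The sender places $\lambda$-bit packets on a nonempty set $A$ of paths. The other party listens on a set $B$, and Eve listens on a set $E$. Each set respects its owner's access limit.

On each chosen path, a listener learns the packet or learns that the path is silent. All choices may depend on private coins and earlier observations. There is no shared randomness. A hidden delivery occurs when $A\cap B\not\subseteq E$.

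### 3.2 PMT protocols and latency

**Definition 1.** A protocol for $k$-bit messages has *error* $\delta$ if Bob outputs each message correctly with probability at least $1-\delta$. It has *leakage* $\epsilon$ if, for every strategy of Eve, her views under any two messages are within distance $\epsilon$. For an integer $L$, the *latency* $N^*(k,L)$ is the least $N$ that allows $\delta=\epsilon=2^{-L}$.

A protocol communicates between $\lambda N$ and $t\lambda N$ bits, so latency bounds are also communication bounds.

Suppose Eve computes a list of at most $K$ messages from her view. Replacing that view by her view under a fixed message shows that, for a uniform message $S$,
$$\Pr(S\text{ is in the list})\le K2^{-k}+\epsilon. \tag{1}$$

## 4 Lower bounds on latency

The lower bounds in this section hold for every $\lambda$.

### 4.1 The cost of hidden deliveries

**Theorem 1.** *Let $C_t=2^{t+4}t^2$. Every protocol with $N$ intervals satisfies*
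$$\sqrt{\epsilon+2^{-k}}+\sqrt\delta\ \ge\ (1+C_t\kappa)^{-N/2}.$$
*Hence $N^*(k,L)=\Omega_t(\min\{k,L\}/\kappa)$ for $L\ge6$.*

*Proof.* See Appendix B.

This limits how quickly the rates of [1] can be approached. A protocol of rate at least $\gamma/2$ has $k\ge\gamma\lambda N/2$. Once $\lambda t_e$ exceeds a constant depending on $t$, it therefore needs messages of $\Omega_t(\lambda t_eL)$ bits.

In the extreme case, the bound can be made sharp.

**Theorem 2.** *Let $t_a=t_b=1$ and $t_e=n-1$. Every protocol with $N$ intervals satisfies*
$$\epsilon+\delta+2^{-k}\ge(1-n^{-2})^N.$$
*If $\lambda\ge\max\{k,N\}$, some protocol with $N+2$ intervals has error $0$ and leakage $(1-n^{-2})^N$.*

*Proof.* See Appendix C.

### 4.2 The cost of missed packets

The other two terms come from an eavesdropper who hops at random.

**Proposition 1.** *Every protocol with $N$ intervals satisfies the following.*

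*(i) $\epsilon\ge(1-2\delta)\exp\big(-3^tt^2N(n-t_e)/t_e\big)$. If $t=1$, then $\epsilon\ge(1-2\delta)(t_e/n)^N$.*

*(ii) If $\delta+\epsilon\le1/4$, then $k\le2+2t\gamma N\big(\lambda+\log(2n^2)\big)$.*

*Proof.* See Appendix D.

## 5 Low-latency PMT constructions

Each party uses one path per interval. Public messages travel on a fixed path and are given to Eve. We may assume that Eve always monitors exactly $t_e$ paths.

### 5.1 Long messages

For long messages, the two-stage design of [1] suffices, with hashing in place of algebraic-geometric secret sharing.

**Proposition 2.** *For every $\lambda$, we have $N^*(k,L)=O((L+k/\lambda)/\kappa)$. If $\lambda\ge n^3$, then $N^*(k,L)=O((t_eL+k/\lambda)/\gamma)$.*

*Proof.* See Appendix E.

In particular, $N^*(L,L)=\Theta_t(L/\kappa)$ for $L\ge6$, whatever the interval length.

### 5.2 The chorus protocol

We first solve an auxiliary problem. Alice has a private channel to each of $J$ *candidates*. Bob is a uniformly random candidate $b$, unknown to Alice, and he can make public announcements. Eve hears the announcements and reads the channels of a fixed set $T\subseteq[J]$ with $|T|\le d$. Bob wants to send Alice a secret letter $\sigma\in\mathbb F_Q$.

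Eve reads Bob's own channel with probability $|T|/J$. Nevertheless, we obtain leakage $O(2^{-d})$ with $J$ polynomial in $Q$ and $d$. For integers $\ell\ge1$ and $d\ge2\ell+2$, put
$$Q=2^\ell,\quad \theta=36Q^2,\quad Y=1+\theta d^2,\quad J=\theta Yd,\quad m=\lceil d/\ell\rceil,\quad h=d+\lceil\log(mJ)\rceil. \tag{2}$$

A *marked partition* is a partition of $[J]$ together with a set $Z$ that is either one of its blocks or empty. Its *trace* on $T$ is the induced partition of $T$ together with $Z\cap T$.

**Lemma 2.** *There are a number $0<\eta\le1/(2Q^2)$ and laws $\mathsf{Quiet}$, $\mathsf{Quiet}'$ and $\mathsf{Fake}$ on marked partitions with the following properties.*

*(i) Under $\mathsf{Quiet}$ and $\mathsf{Quiet}'$ we have $Z=\emptyset$, and $SD(\mathsf{Quiet},\mathsf{Quiet}')\le2^{-d}$.*

*(ii) Let $\mathsf{Speak}$ be obtained from $\mathsf{Quiet}$ by marking the block of a uniform element of $[J]$. On every $T$ with $|T|\le d$, the laws $\mathsf{Speak}$ and $(1-\eta)\mathsf{Quiet}'+\eta\,\mathsf{Fake}$ give the same distribution of traces.*

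*Proof.* See Appendix F.

Put $\rho=\eta/(1-\eta)\le Q^{-2}$. The protocol has $m$ rounds, numbered downward from $m$ to $1$. In each round, Alice sends every candidate a *ticket* in the group $\mathbb G=\mathbb F_2^h\times\mathbb F_Q$. Bob then announces an element of $\mathbb G$.

*Chorus protocol.*

1. *Bob.* He draws $j\in[m]$ with probability proportional to $((Q-1)\rho)^{j-1}$. Before round $j$, he announces fresh uniform elements. In round $j$, he announces his ticket plus $(0,\sigma)$. Afterwards, he announces his ticket.
2. *Alice, while waiting.* She draws a partition from $\mathsf{Quiet}$ and gives each block an independent uniform ticket. Suppose the announcement equals the ticket of some block $Z$ plus $(0,a)$. Then she outputs $a$, records it as this round's letter, sets the *chorus* $H=Z$, and stops waiting. Ties are broken arbitrarily.
3. *Alice, afterwards.* She draws a marked partition from $\mathsf{Fake}$, a uniform $\tau\in\mathbb G$, and a uniform letter $a$ different from the previous round's letter. Members of $H$ get $\tau$. Members of $Z\setminus H$ get $\tau-(0,a)$. Each other block draws an independent uniform ticket for its members outside $H$. She then replaces $H$ by $H\cup Z$.

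Thus new candidates keep appearing to speak after Bob has spoken. The secret is the letter of whoever spoke first, and Eve cannot tell whether she has missed an earlier speaker.

**Lemma 3.** *Alice outputs $\sigma$ except with probability $2^{-d}$. For $|T|\le d$, Eve's views under any two letters are within distance $5\cdot2^{-d}$.*

*Proof.* See Appendix G.

### 5.3 Short messages

We realize the candidates as hopping sequences. Let the message be $s\in\mathbb F_Q$.

*Short-message scheme.*

1. *Hopping ($N_0$ intervals).* Bob draws $J$ independent uniform sequences in $[n]^{N_0}$ and a uniform $b\in[J]$. He listens along sequence $b$. Alice hops uniformly and independently. Each of her packets contains $J$ fresh uniform segments of $m(h+\ell)$ bits.
2. *Disclosure (one interval).* Bob publishes the sequences, but not $b$. The *pad* of candidate $i$ is the XOR of the $i$-th segments of the packets that sequence $i$ would have received. Alice knows all pads, and Bob knows pad $b$.
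3. *Chorus ($2m$ intervals).* Bob sends a uniform $\sigma$ by the chorus protocol. Alice publishes each ticket encrypted with a fresh part of its candidate's pad.
4. *Message (one interval).* Alice publishes $s$ plus her estimate of $\sigma$. Bob subtracts $\sigma$.

**Theorem 3.** *Suppose $\lambda\ge J\max\{m(h+\ell),\,N_0\lceil\log n\rceil\}$. The scheme sends $\ell$ bits in $N_0+2m+2$ intervals, with*
$$\delta\le2^{-d},\qquad \epsilon\le\Pr\big(\mathrm{Bin}(N_0,\gamma)<n\ln J\big)+2^{3-d}.$$

*Proof.* See Appendix H.

An outer secret sharing scheme makes the required $\lambda$ independent of $k$ and $L$.

**Theorem 4.** *There is an absolute constant $c_0\ge3$ such that, for $\lambda\ge n^{c_0}$ and $L\ge6$,*
$$N^*(k,L)=O\big((t_e(k+\log L)+L)/\gamma\big).$$

*Proof.* See Appendix I.

### 5.4 Implication to latency

**Theorem 5.** *Let $1\le t_a,t_b\le t_e<n$, $\lambda\ge n^{c_0}$ and $L\ge6$. Then*
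$$N^*(k,L)=O\left(\frac{t_e\min\{k+\log L,\,L\}+L+k/\lambda}{\gamma}\right).$$
*If in addition $t_e\ge n/2$ or $t_ek\ge L$, then*
$$N^*(k,L)=\Omega_t\left(\frac{t_e\min\{k,L\}+L+k/\lambda}{\gamma}\right).$$
*The two expressions agree up to a constant factor when $k\ge\log L$ or $L\ge t_e\log L$.*

*Proof.* The upper bound combines Proposition 2 and Theorem 4.

Theorem 1 gives the first term of the lower bound. The second term follows from Proposition 1(i) when $t_e\ge n/2$, and is dominated by the first when $t_ek\ge L$. The third follows from Proposition 1(ii) when $k\ge4$, and is dominated by the first otherwise. ∎

**Corollary 1.** *Let $t_a=t_b=1$, and fix $n$, $t_e$ and $k$. As $L\to\infty$ with $\lambda\ge L^{10}$,*
$$N^*(k,L)=(1+o(1))\,\frac{L}{\log(n/t_e)}.$$

*Proof.* The lower bound is Proposition 1(i).

For the upper bound, apply Theorem 3 with $d=L+4$ and $\ell=\lceil\log L\rceil$. Then $J=O(L^7)$ and $m=o(L)$. With $a=\lceil n\ln J\rceil=O(\log L)$, the binomial tail is at most $(N_0+1)^a(t_e/n)^{N_0-a}$. This is at most $2^{-L-1}$ for some $N_0=L/\log(n/t_e)+O(\log^2L)$. The required interval length is $O(L^9)$. ∎

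For $t_e=n-1$ and large $n$, one more bit of security therefore costs about $n\ln2$ intervals in this limit. For long messages it costs about $n^2\ln2$, by Theorem 2.

## 6 Practical Consideration

Consider the multiple-frequency link of [1], with $n=70$ and $\lambda=104$. Give each party one radio and Eve $69$ radios. By Theorem 2, sending a $128$-bit key with $\delta=\epsilon=2^{-64}$ takes more than $2.1\times10^5$ intervals under any protocol. This is about $22$ megabits of traffic.

Our other constants are not optimized. The constant $C_t$ grows exponentially in $t$, and the chorus protocol needs intervals far longer than those in the examples of [1].

## 7 Conclusion and Future Work

Under the assumptions of Theorem 5, we have determined the latency of multipath PMT up to a constant factor for all messages of at least $\log L$ bits. Messages of at least $L$ bits must wait until a hidden delivery is almost certain. Much shorter messages need not.

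Three questions remain open. We do not know whether the term $t_e\log L/\gamma$ is necessary for one-bit messages. We have not determined the dependence on $t_a$ and $t_b$. Finally, Theorem 5 does not settle the range where both $t_e<n/2$ and $t_ek<L$.

## Appendix A. Proof of Lemma 1

Take the Lagrange coefficients $\Lambda_i=\prod_{j\ne i}y_j/(y_j-y_i)$. Then
$$\Lambda_0=\prod_{j=1}^d\Big(1+\frac1{\theta j^2}\Big)\le e^{2/\theta}.$$
For $i\ge1$,
$$|\Lambda_i|\le\frac{\Lambda_0}{\theta i^2}\prod_{j\in[d]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{\Lambda_0}{\theta i^2}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac{2\Lambda_0}{\theta i^2}.$$
The sum of these terms is at most $\pi^2e^{1/8}/(3\theta)<4/\theta$. ∎

## Appendix B. Proof of Theorem 1

We first choose Eve's paths for a single interval.

**Lemma 4.** *Let $A$ and $B$ be independent random subsets of $[n]$ of size at most $t$. There is an independent random set $E$ with $|E|\le t_e$ such that $p(I)=\Pr(I\subseteq E)$ is positive for every possible value $I$ of $A\cap B$, and*
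$$\mathbb E\big[p(A\cap B\cap E)^{-2}\big]\le1+C_t\kappa .$$

*Proof.* Write $a_I=\Pr(I\subseteq A)$ and $b_I=\Pr(I\subseteq B)$, abbreviating $\{j\}$ to $j$.

*Case 1: $\gamma\le1/(4t)$.* Put $r=n-t_e$ and $q=\lfloor n/(2r)\rfloor\ge2t$. Let $F$ consist of the $qr\le n/2$ paths with the smallest values of $a_jb_j$. By Cauchy–Schwarz, $\sum_j\sqrt{a_jb_j}\le t$. Hence $a_jb_j\le4t^2/n^2$ for $j\in F$.

Split $F$ into $q$ sets of size $r$, and let $E$ be the complement in $[n]$ of a uniformly chosen one. For $|I|\le t$, we have $p(I)\ge1-|I\cap F|/q\ge1/2$. Since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$, the expectation is at most
$$1+\frac6q\sum_{j\in F}a_jb_j\le1+\frac{24t^2r}{n^2}\le1+C_t\kappa .$$

*Case 2: $\gamma>1/(4t)$.* Let $E$ be the union of $q=\lfloor t_e/t\rfloor\ge t_e/(2t)$ independent copies of $B$. Then $p(I)=1-(1-b_I)^q$. When $b_I>0$, this gives $(1-p(I))/p(I)\le1/(qb_I)$.

Summing over nonempty $I$ with $b_I>0$, the expectation is at most
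$$1+\sum_Ia_Ib_I\,p(I)\big(p(I)^{-2}-1\big)\le1+\frac2q\sum_Ia_I\le1+\frac{2^{t+2}t}{t_e}\le1+C_t\kappa .$$
Here we used $\sum_Ia_I\le\mathbb E\,2^{|A|}\le2^t$. ∎

**The potential.** Let the message $S$ be uniform. Let $u$ consist of $S$ and Alice's coins, and let $w$ be Bob's coins. There are finitely many deterministic strategies, so we may take both variables to have finite range. We build a deterministic strategy for Eve, one interval at a time.

Let $G_i$ be the event that the first $i$ intervals contain no hidden delivery. For a view $v$ of Eve after $i$ intervals, define the matrix
$$M_v(u,w)=\sqrt{\Pr(u)\Pr(w)}\cdot\mathbf 1[(u,w)\text{ produces }v\text{ and satisfies }G_i].$$
Let $\Phi_i=\sum_v\|M_v\|^2$, where $\|\cdot\|$ is the operator norm. Then $\Phi_0=1$.

On $G_i$, each party's observations are determined by $v$ and by its own variable $u$ or $w$. Indeed, a path on which it listens is either recorded in $v$ or silent. So, for fixed $v$, Alice's next action is a function of $u$. Bob's next action, or his final output, is a function of $w$.

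**One interval.** Fix $v$ with $M_v\ne0$. Suppose Alice sends next; the other case is symmetric. Take unit vectors $f$ and $g$, supported on the nonzero rows and columns, with $f^\top M_vg=\|M_v\|$. Apply Lemma 4 to the sets $A(u)$ and $B(w)$, where $u\sim f^2$ and $w\sim g^2$ are independent.

If Eve monitors $E$, her observation is a function $z_E(u)$. The matrices for her next views are
$$M_{E,z}(u,w)=M_v(u,w)\,\mathbf 1[z_E(u)=z]\,\mathbf 1[A(u)\cap B(w)\subseteq E].$$
Let $A_z$ be the set of non-silent paths in $z$. Define
$$f_{E,z}(u)=f(u)\,\mathbf 1[z_E(u)=z],\qquad g_{E,z}(w)=\frac{g(w)}{p(A_z\cap B(w))}.$$
We use only those $z$ with $f_{E,z}\ne0$, and set $g_{E,z}(w)=0$ when $g(w)=0$. The remaining denominators are positive.

When $z_E(u)=z$ and $A(u)\cap B(w)\subseteq E$, we have $A_z\cap B(w)=A(u)\cap B(w)$. The weight $1/p$ therefore cancels the probability of the containment:
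$$\mathbb E_E\sum_zf_{E,z}^\top M_{E,z}\,g_{E,z}=f^\top M_vg=\|M_v\|.$$
On the other hand,
$$\mathbb E_E\sum_z\|f_{E,z}\|^2\|g_{E,z}\|^2=\mathbb E\big[p(A\cap B\cap E)^{-2}\big]\le1+C_t\kappa .$$
By Cauchy–Schwarz,
$$\mathbb E_E\sum_z\|M_{E,z}\|^2\ge\frac{\|M_v\|^2}{1+C_t\kappa}.$$
At view $v$, Eve chooses a set $E$ that attains at least this average. Thus $\Phi_N\ge(1+C_t\kappa)^{-N}$.

**The end of the protocol.** Write $M_v=M_v^{\rm ok}+M_v^{\rm err}$, according to whether Bob's output is correct. Group the rows by message and the columns by Bob's output. Then $M_v^{\rm ok}$ is block diagonal.

The operator norm is at most the Frobenius norm, so $\|M_v^{\rm ok}\|^2\le\max_s\Pr(v,S=s)$. By (1), these terms sum to at most $2^{-k}+\epsilon$. Similarly, $\sum_v\|M_v^{\rm err}\|^2\le\delta$. Minkowski's inequality gives
$$\sqrt{\Phi_N}\le\sqrt{2^{-k}+\epsilon}+\sqrt\delta .$$

Finally, let $\delta=\epsilon=2^{-L}$ with $L\ge6$. The right side is below $0.85$ and also below $3\cdot2^{-\min\{k,L\}/2}$. It is therefore $2^{-\Omega(\min\{k,L\})}$, which gives the latency bound. ∎

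## Appendix C. Proof of Theorem 2

**Lower bound.** Use the notation of Appendix B, and let Eve always monitor $n-1$ paths. We claim that the pairs $(u,w)$ that produce $v$ and satisfy $G_i$ form a product set.

This follows by induction. If Eve sees the next packet, the new condition concerns only the sender. If she sees nothing, the packet is on the unmonitored path $j$. The new conditions are then that the sender used $j$ and that the receiver did not.

Given $v$ and $G_i$, the two parties therefore choose independently. Let $a_j$ and $b_j$ be their probabilities of choosing path $j$. Since $\sum_j\sqrt{a_jb_j}\le1$, some $j$ has $a_jb_j\le n^{-2}$. Eve leaves that path unmonitored. Hence $\Pr(G_N)\ge(1-n^{-2})^N$.

At the end, Eve samples Bob's coins conditioned on $v$ and $G_N$, whenever this event is possible, and computes his output. By conditional independence, she is correct with probability at least $\Pr(G_N)-\delta$. Now apply (1).

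**Construction.** The parties hop uniformly and independently for $N$ intervals, and Alice sends uniform packets. Bob reports which packets he received. Alice masks the message with their XOR. One hidden delivery makes the mask perfectly secret, and each interval gives one with probability at least $n^{-2}$, whatever the past. ∎

## Appendix D. Proof of Proposition 1

Let $X_i$ be the set of (path, packet) pairs sent in interval $i$, and let $X=(X_1,\dots,X_N)$. Given $X$, consistency imposes separate conditions on $u$ and $w$. So Bob's output can be sampled from $X$ alone. It follows that the laws of $X$ under two messages are at distance at least $1-2\delta$. It also follows that some function of $X$ equals a uniform message with probability at least $1-\delta$.

Let Eve monitor an independent uniform $t_e$-set in each interval. She observes $Z_i\subseteq X_i$.

**(i)** If $t=1$, she sees all of $X$ with probability $(t_e/n)^N$, independently of $X$, and she recognizes this event. This proves the second claim.

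In general, put $p_j=\binom{t_e}j/\binom nj$ and define
$$U(x,z)=\sum_{y:\ x\subseteq y\subseteq z}\frac{(-1)^{|y|-|x|}}{p_{|y|}} .$$
Inclusion–exclusion gives $\mathbb E[U(x,Z_i)\mid X_i]=\mathbf 1[x=X_i]$. The $Z_i$ are independent given $X$, so $U^{\otimes N}$ maps the law of $(Z_1,\dots,Z_N)$ to the law of $X$.

If every $p_j$ is replaced by $1$, then $U$ becomes the identity. There are at most $3^t$ pairs $x\subseteq y\subseteq z$. Hence
$$\sum_x|U(x,z)|\le1+3^t(1/p_t-1)\le p_t^{-3^t}.$$
This gives $1-2\delta\le p_t^{-3^tN}\epsilon$. To finish, note that
$$\ln\frac1{p_t}\le\frac{t(n-t_e)}{t_e-t+1}\le\frac{t^2(n-t_e)}{t_e}.$$

**(ii)** By Markov's inequality, Eve misses at most $M=2t\gamma N$ packets with probability at least $1/2$. The number of sets of at most $M$ triples (interval, path, packet) is at most
$$(enN2^\lambda/M)^M\le(2n^22^\lambda)^M=:K,$$
since $\gamma\ge1/n$. She decodes each resulting candidate for $X$. This yields a list of at most $K$ messages that contains $S$ with probability at least $1/2-\delta$. By (1), $K2^{-k}\ge1/4$. ∎

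## Appendix E. Proof of Proposition 2

The parties use only $\min\{n,2t_e\}$ paths. This decreases $\gamma$ by a factor of at most $2$, so we may assume $n\le2t_e$.

**A key stage.** Suppose Alice sends fresh uniform packets for $N'$ intervals, and each is a hidden delivery with probability $p$, whatever the past. Bob reports which packets he received. Both parties replace the other packets by zeros and hash to $k'$ bits, using a random Toeplitz matrix that Alice then publishes. Take
$$N'=\big\lceil\big(8(L+4)+2k'/\lambda\big)/p\big\rceil .$$
The public messages take $O(N')$ intervals.

Except with probability $e^{-L-4}$, there are at least $4(L+4)+k'/\lambda$ hidden deliveries. Their contents are uniform given all path choices and Eve's observations. By the leftover hash lemma, the common key is $2^{-L-3}$-close to uniform given her view.

**First bound.** Independent uniform hopping has $p=\gamma/n\ge\kappa/2$. Take $k'=k$ and use the key as a one-time pad.

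**Second bound.** A shared secret uniform hopping sequence has $p=\gamma$. It yields a $k$-bit key with $N_2=O((L+k/\lambda)/\gamma)$ hopping intervals.

To obtain the sequence, first run a key stage with independent hopping and $k'=N_2\lceil\log n\rceil+L+3$. Reduce that key modulo $n^{N_2}$, which adds at most $2^{-L-3}$ to the distance from uniform. Since $\lambda\ge n^3$ and $\gamma\ge1/n$, this first stage takes $O(N_2+nL/\gamma)$ intervals.

The final key is $3\cdot2^{-L-3}$-close to uniform given Eve's view. As a one-time pad, it gives leakage at most $2^{-L}$ and no error. ∎

## Appendix F. Proof of Lemma 2

Take $y_i$ and $\Lambda_i$ from Lemma 1, so that $y_0=1$ and $y_d=Y$. For a vector $\nu=(\nu_1,\dots,\nu_d)$ of nonnegative integers, write $\|\nu\|=\sum_i\nu_iy_i$.

For $\|\nu\|\le8Yd$ and $0\le y\le Y$, let $D(\nu,y)$ be the uniform law on marked partitions with $\nu_i$ unmarked blocks of size $y_i$ for each $i\ge1$, with $|Z|=y$, and with all other elements as singletons. These exist because $8Yd+Y\le J$.

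**Interpolation.** We can sample $D(\nu,y)$ by assigning the candidates to $J$ slots through a uniform bijection. The slots fall into classes: the unmarked blocks described by $\nu$, a marked class of size $y$, and a class of $J-\|\nu\|-y$ singletons.

The probability of a given assignment of $T$ to classes is a product of falling factorials of class sizes, divided by a constant. It is a polynomial in $y$ of degree at most $|T|$. The assignment determines the trace. So, writing $\equiv$ for equality of trace laws on every $T$ with $|T|\le d$, Lemma 1 gives
$$D(\nu,0)\equiv\sum_{i=0}^d\Lambda_iD(\nu,y_i). \tag{3}$$

**The laws $\mathsf{Quiet}$ and $\mathsf{Quiet}'$.** Let the $\nu_i$ be independent Poisson variables with means $|\Lambda_i|J/y_i$. Then $\mathbb E\|\nu\|\le4J/\theta=4Yd$. Since $2^x-1\le x$ on $[0,1]$,
$$\mathbb E\,2^{\|\nu\|/Y}\le e^{4d}\le2^{6d}.$$
Hence $\Pr(\|\nu\|>7Yd)\le2^{-d}$.

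Let $P$ and $P'$ be this Poisson law conditioned on $\|\nu\|\le8Yd$ and on $\|\nu\|\le7Yd$, respectively. On the support of $P'$ we have $P=\alpha P'$, where $1-2^{-d}\le\alpha\le1$. Set
$$\mathsf{Quiet}=\sum_\nu P(\nu)D(\nu,0),\qquad \mathsf{Quiet}'=\sum_\nu P'(\nu)D(\nu,0).$$
This proves (i).

**The law $\mathsf{Fake}$.** Fix $\nu$ with $\|\nu\|\le7Yd$. If $\mathsf{Quiet}$ draws $\nu$, a uniform element is a singleton with probability at least $1-7/\theta$. Marking it gives $D(\nu,1)$.

Let $e_i$ be the $i$-th unit vector. If $\mathsf{Quiet}$ draws $\nu+e_i$ and a block of size $y_i$ is marked, the result is $D(\nu,y_i)$. Since $\|\nu+e_i\|\le8Yd$, the Poisson weights show that this happens with probability
$$P(\nu+e_i)\,\frac{(\nu_i+1)y_i}J=|\Lambda_i|\,P(\nu).$$
Therefore, as measures,
$$\mathsf{Speak}\ \ge\ \alpha\sum_\nu P'(\nu)\Big[(1-7/\theta)D(\nu,1)+\sum_{i\ge1}|\Lambda_i|D(\nu,y_i)\Big].$$

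Define $\eta$ by $1-\eta=\alpha(1-9/\theta)$. Then $0<\eta\le2^{-d}+9/\theta\le1/(2Q^2)$. Also,
$$(1-9/\theta)\Lambda_0\le\frac{1-9/\theta}{1-2/\theta}\le1-7/\theta .$$
It follows that
$$\mathsf{Fake}=\frac1\eta\Big[\mathsf{Speak}-(1-\eta)\sum_\nu P'(\nu)\sum_{i=0}^d\Lambda_iD(\nu,y_i)\Big]$$
is nonnegative. It has total mass $1$ because $\sum_i\Lambda_i=1$. Equation (3) now gives (ii). ∎

## Appendix G. Proof of Lemma 3

**Reliability.** Consider an ideal execution in which Alice stops waiting exactly in round $j$ and is told Bob's block. The real execution differs only if, in a waiting round, the first component of the announcement equals that of a ticket independent of it. This has probability at most $mJ2^{-h}\le2^{-d}$. In the ideal execution, Alice outputs $\sigma$.

**A common form for all rounds.** Every ideal round has the form of step 3, with $\tau$ as the announcement:

- Before round $j$, the partition has law $\mathsf{Quiet}$, and $H=Z=\emptyset$.
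- In round $j$, the letter is $\sigma$ and the round starts with $H=\emptyset$. The marked partition has law $\mathsf{Speak}$, since $b$ is uniform and independent of the earlier rounds.
- After round $j$, the law is $\mathsf{Fake}$. Bob announces $\tau$ because $b\in H$.

Eve's observation in a round, and the new value of $H\cap T$, can be sampled from three things: the trace on $T$, the letter, and the old value of $H\cap T$. If $Z=\emptyset$, the letter is irrelevant.

**Secrecy.** Call a word over $\mathbb F_Q$ *proper* if adjacent letters differ. For a proper word $x=x_i\cdots x_1$ with $0\le i\le m$, consider the following process. Rounds above $i$ use $\mathsf{Quiet}$, and each round $r\le i$ uses $\mathsf{Fake}$ with letter $x_r$. Let $F_x$ be the law of Eve's view in this process. For $i\ge1$, let $R_x$ be the law obtained when round $i$ uses $\mathsf{Speak}$ instead.

Let $\mathcal X_\sigma$ be the set of proper words of length less than $m$ that do not begin with $\sigma$, including the empty word. Put $W=\sum_{i=0}^{m-1}((Q-1)\rho)^i\ge1$. Eve's ideal view has law
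$$\frac1W\sum_{x\in\mathcal X_\sigma}\rho^{|x|}R_{\sigma x}.$$

By Lemma 2, $R_{\sigma x}$ is within $2^{-d}$ of
$$(1-\eta)F_x+\eta F_{\sigma x}=(1-\eta)(F_x+\rho F_{\sigma x}).$$
So the ideal view is within $2^{-d}$ of the probability law
$$\frac{1-\eta}W\sum_{x\in\mathcal X_\sigma}\big(\rho^{|x|}F_x+\rho^{|\sigma x|}F_{\sigma x}\big). \tag{4}$$

Every proper word of length less than $m$ occurs exactly once in (4), either as $x$ or as $\sigma x$. Its coefficient does not depend on $\sigma$. The remaining words have length $m$, and their total weight is at most
$$(Q-1)^{m-1}\rho^m\le Q^{-m}\le2^{-d}.$$
Thus the laws (4) for two letters are within $2^{-d}$. The ideal views are within $3\cdot2^{-d}$, and the real views are within $5\cdot2^{-d}$. ∎

## Appendix H. Proof of Theorem 3

The condition on $\lambda$ makes each transmission fit in one interval. The error bound is Lemma 3.

**Few pads are exposed.** In each hopping interval, Eve misses the packet with probability $\gamma$, whatever the past. So the number $M$ of missed packets has law $\mathrm{Bin}(N_0,\gamma)$.

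Let $T$ be the set of candidates whose sequences would have received none of the missed packets. The sequences are independent of Alice's paths and of Eve's choices during hopping. Given these, each candidate lies in $T$ independently with probability $(1-1/n)^M$.

If $M\ge n\ln J$, this probability is at most $1/J$. In that case, $|T|>d$ has probability at most
$$\binom J{d+1}J^{-d-1}\le\frac1{(d+1)!}\le2^{-d}.$$

**Secrecy.** Condition on Alice's paths, the $J$ sequences, and Eve's view of the hopping stage. These data determine $T$ and are independent of $s$, $b$ and $\sigma$.

Eve knows the pads of the candidates in $T$. The other pads are independent and uniform, since each includes its own unseen segment. The tickets encrypted under them are therefore uniform strings, independent of the chorus execution. So Eve's view of step 3 can be sampled from her view in Lemma 3.

Suppose $|T|\le d$. Replacing Alice's estimate by $\sigma$ changes Eve's final view by at most $2^{-d}$ under each message. The last transmission $e=s+\sigma$ is then uniform. Given $e$, two messages $s$ and $s'$ correspond to the letters $e-s$ and $e-s'$. By Lemma 3, the resulting views are within $5\cdot2^{-d}$.

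The conditional leakage is thus at most $7\cdot2^{-d}$. Adding $\Pr(|T|>d)$ completes the proof. ∎

## Appendix I. Proof of Theorem 4

As in Appendix E, assume $n\le2t_e$.

**Inner protocol.** Put
$$L_0=\max\{32,\min\{L,\lceil n\log n\rceil\}\},\qquad \ell=\lceil\log L_0\rceil,\qquad d=L_0+4 .$$
Then $32\le Q\le2L_0$, $\ln J=O(\ell)$ and $L_0=O(n\ell)$. Take
$$N_0=\lceil(2n\ln J+8(L_0+1))/\gamma\rceil .$$
By Theorem 3 and the Chernoff bound, one element of $\mathbb F_Q$ can be sent in $O(n\ell/\gamma)$ intervals with error and leakage $2^{-L_0}$. All these parameters are bounded by a fixed polynomial in $n$, which determines $c_0$.

**Outer code.** Let $g=\max\{\lceil k/\ell\rceil,\lceil2L/L_0\rceil\}$. As in [5], we use a random linear code. We need a $4g\times8g$ matrix over $\mathbb F_Q$ with two properties:

- Any $g$ columns of its last $3g$ rows are linearly independent.
- Every nontrivial combination of its rows has weight greater than $2g$.

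By a union bound, a uniform matrix fails each property with probability at most $2^{8g}Q^{-2g}\le1/4$. So such a matrix exists.

Alice writes her message as $g$ symbols, appends $3g$ uniform symbols, and multiplies by the matrix. Any $g$ of the resulting $8g$ shares are independent of the message, and Bob can correct $g$ errors. The shares are sent in consecutive independent runs of the inner protocol. The error is at most $2^{8g}2^{-gL_0}\le2^{-L}$.

**Secrecy.** Fix Eve's view before a run. Let $P_x$ be the law of her view of that run when the share is $x$. Put $p=Q2^{-L_0}$. Then
$$\sum_v\min_xP_x(v)\ge1-\sum_{x\ne0}SD(P_0,P_x)\ge1-p .$$
Hence we can write $P_x=(1-p)P_*+pP'_x$, where $P_*$ does not depend on $x$.

Eve's whole view can therefore be simulated by tossing an independent coin of bias $p$ for each run, and reading the share only when the coin comes up heads. If there are at most $g$ heads, the simulation is independent of the message. Since $L_0\ge32$, the leakage is at most
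$$2^{8g}p^g\le\big(2^9L_02^{-L_0}\big)^g\le2^{-gL_0/2}\le2^{-L}.$$

**Latency.** The total number of intervals is
$$O(gn\ell/\gamma)=O\big((nk+n\ell+n\ell L/L_0)/\gamma\big).$$
We have $\ell=O(\log L)$. If $L\le L_0$, the last term in the sum is at most $n\ell$. Otherwise $L_0\ge n\log n$ and $\ell=O(\log n)$, so that term is $O(L)$. Since $n\le2t_e$, the theorem follows. ∎
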